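# Preconditioned Stochastic Optimization under Sparsity Constraints with Collinear Coordinate Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $n$ smooth convex functions under a sparsity constraint. The standard guarantees for thresholding methods depend on the Euclidean restricted condition number, which is infinite as soon as two features coincide. We show that curvature can instead be measured in any given block diagonal metric, while sparsity is still counted in the original coordinates. Under restricted strong convexity and smoothness in that metric, our algorithm returns an $O(\kappa_0s^*)$-sparse vector whose expected objective exceeds that of an $s^*$-sparse target by at most $\epsilon$. It uses $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ component gradients, where $\kappa_0\le\kappa$ are preconditioned condition numbers. The algorithm solves best subset problems inside single blocks. These take polynomial time if, for example, the blocks have logarithmic size or the target has boundedly many nonzeros per block. For linear regression we obtain the fast prediction rate under an eigenvalue condition between blocks, with no condition on the design inside a block.

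## 1 INTRODUCTION

Features in high dimensional models often come in strongly correlated groups, such as neighboring genetic markers or several encodings of one measurement. We consider how this affects the problem

$$\min_\beta F(\beta)=\frac1n\sum_{i=1}^nf_i(\beta)\quad\text{subject to}\quad\|\beta\|_0\le s,\tag{1.1}$$

where each $f_i$ is convex and differentiable on $\mathbb R^d$. The coordinates are partitioned into blocks $G_1,\dots,G_k$ of size at most $b$. Since (1.1) is NP-hard, the goal is to compete with a target $\beta^*$ of sparsity $s^*\le s$.

Let $\kappa_E$ be the Euclidean restricted condition number. Gradient hard thresholding succeeds at $s=O(\kappa_E^2s^*)$ (Jain et al., 2014). Its variance reduced versions use $O((n+\kappa_E)\log(1/\epsilon))$ component gradients and converge up to a statistical error (Li et al., 2016; Shen and Li, 2018). Chen and Gu (2016, Theorem 5.4) proved a result of this kind for a stochastic block coordinate method, and that is the theorem we improve. Axiotis and Sviridenko (2022) reached $s=O(\kappa_Es^*)$ with full gradients. Under a form of the Small-Set Expansion Hypothesis, no polynomial time algorithm attains a smaller power of $\kappa_E$ (Lin et al., 2026). One nearly collinear pair of features makes all of these upper bounds uninformative.

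We replace $\kappa_E$ by condition numbers $\kappa_0\le\kappa$ taken relative to a given block diagonal matrix $M\succeq0$. Without a sparsity constraint this would be a change of variables. Here that change destroys sparsity, and the coordinate vectors are no longer orthogonal, so entrywise thresholding arguments do not apply. Under restricted strong convexity and smoothness relative to $M$, we obtain

$$s=O(\kappa_0s^*),\qquad\text{gradient complexity }\ O\big((n+\sqrt{n\kappa})\log(1/\epsilon)\big),$$

with no statistical term in the objective gap. The choice $M=I$ is always allowed. For linear regression, an explicit $M$ makes $\kappa_0$ depend only on the correlation between blocks. It is then never larger than $\kappa_E$, and can be bounded when $\kappa_E=\infty$. The price is a subset search inside each block, which uses no gradients and whose running time is given in Section 4.

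Section 2 discusses earlier work and Section 3 gives examples. Section 4 describes the algorithm, Section 5 states the theory, and Section 6 concludes. The proofs are in the appendix.

**Notation.** We write $\langle u,v\rangle_M=u^\top Mv$ and $\|v\|_M^2=v^\top Mv$. The pseudoinverse of $M$ is $M^+$, and $M_{JJ}$ is its principal submatrix on $J$. The restriction of $v$ to $J$ is $v_J$. The Bregman divergence is $D_f(x,u)=f(x)-f(u)-\nabla f(u)^\top(x-u)$. Gradient complexity counts evaluations of one $\nabla f_i$, and a partial gradient on one block counts $1/k$.

## 2 RELATED WORK

Sparsity in a non-Euclidean metric is equivalent to sparsity in a coherent dictionary. Projection methods for this setting were analyzed under near-isometry conditions by Blumensath (2011), Davenport et al. (2013) and Nguyen et al. (2014). Forward selection tolerates worse conditioning, but its support bounds grow with $\log(1/\epsilon)$ (Shalev-Shwartz et al., 2010; Das and Kempe, 2011). Axiotis and Sviridenko (2022, Section 3.3) outline an extension of their method to general atoms and note that its analysis is not automatic.

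Kelner et al. (2021) precondition the Lasso for Gaussian designs of low treewidth. The standardized group Lasso (Simon and Tibshirani, 2012) removes collinearity inside groups, but it selects whole groups, which can cost a factor $b$ in sparsity. Yuan et al. (2020) use exhaustive search on small working sets.

Several of our tools are borrowed:

- The outer iteration follows ANITA (Li, 2021), a loopless descendant of Katyusha (Allen-Zhu, 2017).
- The norm in Section 4 is an atomic norm (Chandrasekaran et al., 2012), weighted as in Obozinski and Bach (2012).
- Algorithm 2 is a generalized conditional gradient method (Zhang et al., 2012).
- Centering at a sparse projection of the iterate appears in Juditsky et al. (2020) and Garber (2025).
- The sampling step is Maurey's method (Pisier, 1981). Its use for extending sparse eigenvalue bounds is known as a transfer principle (Oliveira, 2016).

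Our contribution is to obtain an accuracy-independent sparsity bound, linear in the condition number, when the coordinates are not orthogonal.

## 3 EXAMPLES OF PRECONDITIONED SPARSE OPTIMIZATION

**Example 3.1 (Linear and Generalized Linear Models).** Let $X\in\mathbb R^{N\times d}$ and

$$F(\beta)=\frac1N\sum_{l=1}^N\big[\Phi((X\beta)_l)-y_l(X\beta)_l\big].$$

Linear regression is the case $\Phi(t)=t^2/2$. Split the observations into $n$ equal batches, and let $f_i$ be the average loss on batch $i$. We use the block Gram metric

$$\|v\|_M^2=\frac1N\sum_{j=1}^k\|Xv_{G_j}\|_2^2.\tag{3.1}$$

To see its effect, suppose $X^\top X/N=C\otimes B$, where $C$ is a $k\times k$ correlation matrix and $B\succeq0$ is arbitrary. Then $M=I\otimes B$. Conditioning relative to $M$ is controlled by $C$ alone, even if $B$ is singular.

**Example 3.2 (Coherent Dictionaries).** Let $F(\beta)=h(U\beta)$, where $h$ is smooth and strongly convex and $U$ is any matrix. With one block and $M=U^\top U$, the relative condition number is at most that of $h$.

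## 4 THE PROPOSED ALGORITHM

Fix $M=\mathrm{diag}(M_1,\dots,M_k)\succeq0$. We assume throughout that every gradient of every $f_i$ lies in the range of $M$. This holds if $M$ is nonsingular, and in both examples. Fix an integer $1\le r\le s^*$ such that $\beta^*$ belongs to

$$\mathcal S=\{\beta:\|\beta\|_0\le s^*,\ \|\beta_{G_j}\|_0\le r\text{ for all }j\}.$$

The value $r=s^*$ is always valid. Let $\Pi(z)$ be a point of $\mathcal S$ nearest to $z$ in $\|\cdot\|_M$.

An *atom* is a vector $a$ supported in one block with $\|a\|_0\le2r$. Its *weight* is $\|a\|_0^{1/2}\|a\|_M$. Let $\|v\|_{\mathcal A}$ be the infimum of the total weight over all decompositions of $v$ into atoms. For $g$ in the range of $M$, put

$$\|g\|_*^2=\max_J\ \frac{g_J^\top M_{JJ}^+g_J}{|J|},\tag{4.1}$$

where $J$ ranges over nonempty subsets of single blocks with $|J|\le2r$. For $M=I$ these are the $\ell_1$ and $\ell_\infty$ norms.

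**Algorithm 1** Preconditioned Accelerated Stochastic Shrinkage

1. Set $z=w=0$ and compute $\nabla F(w)$.
2. Repeat $T$ times:
   - Set $u=\theta z+(1-\theta)w$.
   - Draw $i$ uniformly and set $g=\nabla f_i(u)-\nabla f_i(w)+\nabla F(w)$.
   - Set $z'=(\lambda z+\rho_-u-M^+g)/(\lambda+\rho_-)$ and $z\leftarrow\mathrm{Shrink}(z',\Pi(z),q)$.
   - Independently with probability $1/n$, set $w\leftarrow\theta z+(1-\theta)w$ and recompute $\nabla F(w)$.
3. Set $c=\Pi(w)$ and $x=\mathrm{Shrink}(w-M^+\nabla F(w)/\rho_+,\,c,\,q')$.
4. Return $\hat\beta=c+\mathrm{Sample}(x-c,s)$.

The parameters are set in Theorem 5.4. Shrink takes the place of hard thresholding. It moves from a sparse center $c$ toward its input by adding atoms.

**Algorithm 2** $\mathrm{Shrink}(z,c,q)$

1. Set $v=0$ and $A=0$.
2. Set $g=M(z-c-v)$. If $\|g\|_*\le2A/q$, return $c+v$ and the stored atoms.
3. Let $J$ attain (4.1), and store the atom $a=\frac14M_{JJ}^+g_J$ supported on $J$. Set $v\leftarrow v+a$ and $A\leftarrow A+|J|\,\|g\|_*/4$.
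4. Multiply $v$, $A$ and all stored atoms by $\langle z-c,v\rangle_M/(\|v\|_M^2+A^2/q)$. Go to step 2.

The routine $\mathrm{Sample}(v,m)$ receives a decomposition of $v$ into atoms of total weight $W$, and discards those of weight zero. Class $h\ge0$ consists of the atoms with $2^h\le\|a\|_0<2^{h+1}$. Let $W_h$ be the sum of $\|a\|_M$ over this class. From each nonempty class the routine makes

$$m_h=\big\lceil mW_h2^{-h/2}/(3W)\big\rceil$$

independent draws. A draw equals $W_ha/(m_h\|a\|_M)$ with probability $\|a\|_M/W_h$. The output is the sum of all draws.

**Running time.** The only combinatorial task is to maximize $g_J^\top M_{JJ}^+g_J$ over subsets $J$ of one block, for each size up to $2r$. This gives (4.1) directly. It also gives $\Pi(z)$: with $g=Mz$, the same quantity is the reduction in squared distance obtained from the support $J$, and a knapsack recursion distributes the budget $s^*$ among the blocks. The search takes polynomial time in each of these cases:

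- **Small blocks or few nonzeros per block.** Enumeration examines at most $\min\{2^b,(b+1)^{2r}\}$ sets. This covers $b=O(\log d)$ or $r=O(1)$, with arbitrary $M_j$.
- **Diagonal $M_j$.** Sorting suffices.
- **Autoregressive $M_j$**, with entries $\varrho^{|l-l'|}$ and $|\varrho|<1$. For $J=\{l_1<l_2<\cdots\}$ the objective is $g_{l_1}^2+\sum_{p\ge2}(g_{l_p}-\varrho_pg_{l_{p-1}})^2/(1-\varrho_p^2)$, where $\varrho_p=\varrho^{l_p-l_{p-1}}$. This is a longest path problem in an acyclic graph.

By Lemma A.3, each call to Shrink evaluates (4.1) only $O(\kappa s^*)$ times. In these cases the total time is polynomial in $n$, $d$, $\kappa$ and $\log(1/\epsilon)$.

## 5 MAIN THEORY AND IMPLICATIONS

### 5.1 MAIN THEORETICAL RESULTS

The following conditions are imposed at every $\beta\in\mathbb R^d$, with constants $0<\rho_-\le\rho_0\le\rho_+$. A sparsity level above $d$ means that the direction is unrestricted.

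**Assumption 5.1 (Restricted Smoothness).** $D_{f_i}(\beta+v,\beta)\le\frac{\rho_+}2\|v\|_M^2$ for all $i$ and all $\|v\|_0\le\bar s$.

**Assumption 5.2 (Block Smoothness).** $D_F(\beta+a,\beta)\le\frac{\rho_0}2\|a\|_M^2$ for every atom $a$.

**Assumption 5.3 (Restricted Strong Convexity).** $D_F(\beta+v,\beta)\ge\frac{\rho_-}2\|v\|_M^2$ for all $\|v\|_0\le\tilde s$.

Put $\kappa_0=\rho_0/\rho_-$ and $\kappa=\rho_+/\rho_-$. When $\bar s\ge2r$, Assumption 5.1 implies Assumption 5.2 with $\rho_0=\rho_+$. For $M=I$, Assumptions 5.1 and 5.3 are those of Chen and Gu (2016).

**Theorem 5.4.** Let $C_0=10^7$. Suppose the $f_i$ are convex with gradients in the range of $M$, and Assumptions 5.1–5.3 hold with

$$s\ge C_0\kappa_0s^*,\qquad\tilde s=s+s^*,\qquad\bar s\ge C_0\kappa s^*.$$

Run Algorithm 1 with

$$\theta=\min\Big\{\tfrac14,\tfrac16\sqrt{n/\kappa}\Big\},\quad\lambda=9\theta\rho_+,\quad q=320(1+9\theta\kappa)s^*,\quad q'=1.5\cdot10^5\kappa s^*.$$

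Then $\|\hat\beta\|_0\le s$ always, and for every $\beta^*\in\mathcal S$,

$$\mathbb E\big[F(\hat\beta)-F(\beta^*)\big]\le\epsilon_T:=\Big(1-\frac\theta n\Big)^T\big[F(0)-F(\beta^*)+\rho_-\|\beta^*\|_M^2\big].\tag{5.1}$$

The expected gradient complexity is at most $n+3T$.

**Remark 5.5.** Since $n/\theta=\max\{4n,6\sqrt{n\kappa}\}$, accuracy $\epsilon$ costs $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradients. Table 1 gives a comparison.

The entry for Chen and Gu (2016) is the one their theorem supports. Its condition $\alpha<1$ implies $36k\kappa_E\max\{1/m,1-1/\tau\}<1$, where $m$ is the inner loop length and $\tau=1+2\sqrt{s^*/(s-s^*)}$. Hence $s=\Omega(k^2\kappa_E^2s^*)$ and $m=\Omega(k\kappa_E)$. The latter cancels the factor $1/k$ in the complexity stated there.

**Table 1:** Guarantees up to constants. The full gradient methods need smoothness of $F$ only, as does Theorem 5.4 when $F$ is treated as one component.

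| Method | Sparsity $s/s^*$ | Gradients per factor $\log(1/\epsilon)$ | Statistical term in objective gap |
|---|---|---|---|
| Jain et al. (2014) | $\kappa_E^2$ | $n\kappa_E$ | no |
| Li et al. (2016) | $\kappa_E^2$ | $n+\kappa_E$ | yes |
| Chen and Gu (2016) | $k^2\kappa_E^2$ | $n+\kappa_E$ | yes |
| Axiotis and Sviridenko (2022) | $\kappa_E$ | $n\kappa_E$ | no |
| Theorem 5.4 | $\kappa_0$ | $n+\sqrt{n\kappa}$ | no |

**Remark 5.6.** Collinearity inside a block really does stop hard thresholding. Take $n=1$ and

$$F(\beta)=\tfrac12(\beta_1-\beta_2)^2+\tfrac\delta2(\beta_1^2+\beta_2^2)-\tfrac12(\beta_1+\beta_2)+\tfrac12\sum_{l>2}(\beta_l-1)^2.$$

A vector with $s$ ones outside the first two coordinates and zeros elsewhere is a fixed point for every step size below one, with full or block gradients. Its objective exceeds that of the 2-sparse vector $\beta_1=\beta_2=1/(2\delta)$ by $1/(4\delta)-s/2$, which is unbounded as $\delta\to0$. With blocks of size two and $M=\nabla^2F$, we have $\kappa_0=\kappa=1$ for every $\delta>0$.

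**Remark 5.7.** In Example 3.2, the theorem uses $O(\kappa s^*)$ elements of an arbitrary finite dictionary, at every accuracy, given an exact best subset routine for that dictionary.

The theorem also controls the estimation error.

**Corollary 5.8.** Under the conditions of Theorem 5.4,

$$\frac{\rho_-}2\,\mathbb E\|\hat\beta-\beta^*\|_M^2\le\mathbb E\,D_F(\hat\beta,\beta^*)\le\underbrace{\epsilon_T}_{\text{optimization error}}+\underbrace{2\cdot10^5\,\frac{s^*\|\nabla F(\beta^*)\|_*^2}{\rho_-}}_{\text{statistical error}}.$$

The statistical term involves $s^*$, where Corollary 5.7 of Chen and Gu (2016) has the relaxed level $\tilde s$. It also measures the noise after whitening inside each block.

### 5.2 IMPLICATIONS FOR STATISTICAL ESTIMATION

Consider Example 3.1 with the metric (3.1), and let $\xi=y-\Phi'(X\beta^*)$.

**Assumption 5.9.** We have $0<\alpha_l\le\Phi''\le\alpha_u$. The design is fixed, and $\mathbb P(|e^\top\xi|>\delta)\le2\exp(-\delta^2/(2\sigma^2))$ for all unit vectors $e$ and all $\delta>0$.

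Linear regression has $\alpha_l=\alpha_u=1$. The logistic link is excluded, as it is by the global restricted strong convexity assumption of Chen and Gu (2016).

**Assumption 5.10 (Eigenvalue between Blocks).** For some $\phi\in(0,1]$ and all $\|v\|_0\le s+s^*$,

$$\|Xv\|_2^2\ge\phi\sum_j\|Xv_{G_j}\|_2^2.$$

**Corollary 5.11.** Let $\beta^*\in\mathcal S$, and suppose Assumptions 5.9 and 5.10 hold with $s\ge C_0\alpha_us^*/(\alpha_l\phi)$. Then Theorem 5.4 applies with $\rho_-=\alpha_l\phi$, $\rho_0=\alpha_u$ and some $\rho_+\le nk\alpha_u$. With probability at least $1-1/d$ over the noise,

$$\mathbb E\,\frac{\|X(\hat\beta-\beta^*)\|_2^2}N\le\frac{2\epsilon_T}{\alpha_l}+\frac{C\sigma^2s^*\log(2d)}{\alpha_l^2\,\phi\,N},$$

where $C$ is an absolute constant and the expectation is over the algorithm.

**Remark 5.12.** Suppose $\mu'\|v\|_{M'}^2\le\|Xv\|_2^2/N\le L'\|v\|_{M'}^2$ on $\tilde s$-sparse vectors, for some block diagonal $M'$. Applying the upper bound to each block shows that $\phi=\mu'/L'$ is valid. For linear regression, the sparsity factor $1/\phi$ is thus at most the restricted condition number under every block diagonal preconditioner, including the identity.

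**Remark 5.13.** For linear regression with normalized columns, let $\nu>0$ be the smallest $\tilde s$-sparse eigenvalue inside a block. Corollary 5.11 gives a squared $\ell_2$ error of order $\sigma^2s^*\log d/(\phi^2\nu N)$. The corresponding bound of Chen and Gu (2016) is at least of order $\sigma^2s^*\log d/(\nu^2N)$. For constant $\phi$, the gain is a factor $1/\nu$.

**Corollary 5.14.** Let $d\ge2$ and $\Phi''\le\alpha_u$. Let the rows of $X$ be independent $N(0,\Sigma)$, with $\phi_0D\preceq\Sigma\preceq\phi_1D$ for the block diagonal part $D$ of $\Sigma$. Suppose each batch has at least $400m\log d$ rows. With probability at least $1-2nd^{-m}$, Assumptions 5.10 and 5.1 hold at sparsity level $m$, with $\phi=4\phi_0/9$ and $\rho_+=9\alpha_u\phi_1/4$.

Taking $n=1$, linear regression therefore needs only $N=O(s^*\log d/\phi_0)$ observations, whatever the diagonal blocks of $\Sigma$ are.

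## 6 CONCLUSIONS

Under restricted curvature conditions in a given block diagonal metric, the sparsity, gradient complexity and statistical error for (1.1) are all governed by that metric. The method has several limitations. The metric and curvature bounds are inputs. The block search can take exponential time outside the cases listed in Section 4. Only the output is guaranteed to be $s$-sparse. The constants have not been optimized, and we report no experiments.

## A PROOF OF THE MAIN THEORY

We drop the subscript $M$ and write $\mu=\rho_-$ and $F^*=F(\beta^*)$. Translation by $\ker M$ changes neither $f_i$ nor $\|\cdot\|$. For $g$ in the range of $M$,

$$g^\top v\le\|g\|_*\|v\|_{\mathcal A},\qquad\|\Pi(z)-\beta^*\|_{\mathcal A}^2\le8s^*\|z-\beta^*\|^2.\tag{A.1}$$

The first inequality is Cauchy–Schwarz on each atom, since $g_J$ lies in the range of $M_{JJ}$. For the second, the block pieces of $\Pi(z)-\beta^*$ are atoms of total weight at most $\sqrt{2s^*}\,\|\Pi(z)-\beta^*\|$, and $\|\Pi(z)-\beta^*\|\le2\|z-\beta^*\|$.

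### A.1 AUXILIARY LEMMAS

**Lemma A.1.** Let $v$ be decomposed into atoms of total weight $W$. Let $m\ge24s^*$ and $Z=\mathrm{Sample}(v,m)$. Then $\|Z\|_0\le m$ and $\mathbb EZ-v\in\ker M$. Moreover, for every $x$,

$$\|v\|^2\le\mathbb E\|Z\|^2\le\|v\|^2+\frac{3W^2}m,\qquad\mathbb EF(x+Z)\le F(x+v)+\frac{6\rho_0W^2}m.$$

*Proof.* The case $W=0$ and the claim on the mean are immediate. Since $\sum_h2^{h/2}W_h\le W$, the draws $Z_p$ satisfy

$$\|Z\|_0\le\sum_h2^{h+1}m_h\le\frac{2m}3+8r\le m,\qquad\sum_p\|Z_p\|^2=\sum_h\frac{W_h^2}{m_h}\le\frac{3W^2}m.$$

Independence gives the bounds on $\mathbb E\|Z\|^2$.

Let $Z_p'$ be an independent copy of $Z_p$. For any fixed $x'$, convexity and Assumption 5.2 give

$$\begin{aligned}\mathbb EF(x'+Z_p-\mathbb EZ_p)&\le\mathbb EF(x'+Z_p-Z_p')\\&\le\tfrac12\mathbb E\big[F(x'+2Z_p)+F(x'-2Z_p')\big]\le F(x')+2\rho_0\mathbb E\|Z_p\|^2,\end{aligned}$$

because the linear terms cancel in expectation. Start at $x+v$ and add the centered draws one at a time. ∎

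**Lemma A.2.** Put $K(v)=\|v\|^2+3\|v\|_{\mathcal A}^2/\bar s$. For all $x,u,w,v\in\mathbb R^d$,

$$D_F(x+v,x)\ge\frac\mu2\|v\|^2-\frac{6\rho_0}{\tilde s}\|v\|_{\mathcal A}^2,\tag{A.2}$$

$$D_{f_i}(x+v,x)\le\frac{\rho_+}2K(v),\tag{A.3}$$

$$\big|(\nabla f_i(u)-\nabla f_i(w))^\top v\big|\le\tfrac14D_{f_i}(w,u)+2\rho_+K(v).\tag{A.4}$$

The last two inequalities also hold for $F$.

*Proof.* Decompose $v$ with total weight $W$. Lemma A.1 with $m=\tilde s$ and Assumption 5.3 give

$$\tfrac\mu2\|v\|^2\le\mathbb ED_F(x+Z,x)\le D_F(x+v,x)+6\rho_0W^2/\tilde s.$$

With $m=\bar s$, Jensen's inequality and Assumption 5.1 give

$$D_{f_i}(x+v,x)\le\mathbb ED_{f_i}(x+Z,x)\le\tfrac{\rho_+}2(\|v\|^2+3W^2/\bar s).$$

Taking the infimum over decompositions proves (A.2) and (A.3). Next,

$$0\le D_{f_i}(w\pm4v,u)=D_{f_i}(w,u)\pm4(\nabla f_i(w)-\nabla f_i(u))^\top v+D_{f_i}(w\pm4v,w).$$

The last term is at most $8\rho_+K(v)$, which proves (A.4). Averaging over $i$ gives the statements for $F$. ∎

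**Lemma A.3.** Let $q\ge2r$. Then $\mathrm{Shrink}(z,c,q)$ adds at most $130q+1$ atoms. For its output $x$, the stored atoms decompose $x-c$ with total weight at most $A$. For every $x'$, with $B=\|x'-c\|_{\mathcal A}$,

$$\|x-x'\|_{\mathcal A}\le A+B,\qquad\langle z-x,x'-x\rangle\le\frac{5B^2-\frac12(A+B)^2}q.\tag{A.5}$$

*Proof.* Let $\psi(v,A)=\frac12\|z-c-v\|^2+A^2/(2q)$, and write $\gamma=\|g\|_*$.

*One step.* The new atom satisfies $g^\top a=|J|\gamma^2/4$ and $\|a\|^2=|J|\gamma^2/16$. Its weight is therefore at most the increment of $A$. Since $A/q<\gamma/2$ and $|J|\le q$, step 3 changes $\psi$ by at most

$$|J|\gamma^2\Big(-\frac14+\frac1{32}+\frac18+\frac1{32}\Big)\le-\frac{\gamma^2}{16}.$$

Step 4 minimizes $\psi$ along the line through $(v,A)$. Its factor is positive, because $\psi(v,A)<\psi(0,0)$ forces $\langle z-c,v\rangle>0$. Stationarity along this line shows that every visit to step 2 has

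$$g^\top v=A^2/q.\tag{A.6}$$

*Termination.* Consider any finite initial run with at least one addition. Let $(v^\circ,A^\circ)$ minimize $\psi$ over the convex cone generated by the increments of $(v,A)$ made in step 3. The minimum exists because every increment of $A$ is positive. The cone contains all iterates of the run, and $A^\circ>0$.

Let $e_j$ be the gap to this minimum after $j$ additions and rescalings. Convexity, (A.6) and (A.1) give

$$e_j\le g^\top(v^\circ-v)+\frac Aq(A-A^\circ)\le\gamma A^\circ.$$

Thus $e_{j+1}\le e_j-e_j^2/(4A^\circ)^2$, and so $e_j\le16(A^\circ)^2/j$. For $j\ge128q$ this is at most $(A^\circ)^2/(8q)$.

Optimality gives $e_j\ge(A-A^\circ)^2/(2q)$, so $A\ge A^\circ/2$ for such $j$. Each further addition then has $\gamma>A^\circ/q$ and lowers the gap by more than $(A^\circ)^2/(16q^2)$. Hence at most $2q$ further additions occur.

*The output.* The first part of (A.5) is the triangle inequality. By the stopping rule, (A.1) and (A.6),

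$$\langle z-x,x'-x\rangle=g^\top(x'-c)-g^\top v\le(2AB-A^2)/q.$$

Finally, $5B^2-\frac12(A+B)^2-(2AB-A^2)=\frac12(A-3B)^2\ge0$. ∎

### A.2 PROOF OF THEOREM 5.4

Put $\omega=10^{-4}\mu$ and define

$$\begin{aligned}Q(x)&=\|x-\beta^*\|^2+\|x-\beta^*\|_{\mathcal A}^2/s^*,\\P(x)&=F(x)-F^*+4\omega Q(x),\\R(z)&=\big(\tfrac\lambda2+\tfrac{3\mu}8\big)\|z-\beta^*\|^2+4\omega Q(z).\end{aligned}$$

The function $P$ may be negative, and we never use its sign. Condition on $(z,w)$ at the start of an iteration. Let $z^+$ be the new value of $z$, and set $\delta=z^+-z$ and $x^+=\theta z^++(1-\theta)w=u+\theta\delta$.

**Step 1: the stochastic gradient.** Apply (A.4) to $f_i$ and to $F$ with $v=\theta\delta$. This gives

$$\theta(\nabla F(u)-g)^\top\delta\le\tfrac14\big[D_{f_i}(w,u)+D_F(w,u)\big]+4\rho_+\theta^2K(\delta).$$

Combine this with (A.3) for $F$. Since $\frac92\rho_+\theta=\frac\lambda2$ and $\frac12\le1-\theta$,

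$$\mathbb EF(x^+)\le F(u)+(1-\theta)D_F(w,u)+\theta\,\mathbb E\big[g^\top\delta+\tfrac\lambda2K(\delta)\big].$$

Write $\delta=(z^+-\beta^*)+(\beta^*-z)$. Using $\mathbb Eg=\nabla F(u)$ and $u=\theta z+(1-\theta)w$, we obtain

$$\mathbb EF(x^+)-F^*\le(1-\theta)(F(w)-F^*)+\theta\,\mathbb E\big[g^\top(z^+-\beta^*)+\tfrac\lambda2K(\delta)-D_F(\beta^*,u)\big].\tag{A.7}$$

**Step 2: the shrinkage.** The definition of $z'$ gives $g=M[\lambda(z-z')+\mu(u-z')]$. Hence

$$g^\top(z^+-\beta^*)=\lambda\langle z-z^+,z^+-\beta^*\rangle+\mu\langle u-z^+,z^+-\beta^*\rangle+(\lambda+\mu)\langle z'-z^+,\beta^*-z^+\rangle.$$

We have $(\lambda+\mu)/q=\mu/(320s^*)$. By (A.5) and (A.1), the last term is at most

$$\frac\mu8\|z-\beta^*\|^2-\frac\mu{640s^*}\|z^+-\beta^*\|_{\mathcal A}^2.$$

Expand the other two inner products as differences of squares. Since $15\omega\le\mu/640$,

$$\begin{aligned}g^\top(z^+-\beta^*)\le{}&\big(\tfrac\lambda2+\tfrac\mu8\big)\|z-\beta^*\|^2-\big(\tfrac\lambda2+\tfrac{3\mu}8\big)\|z^+-\beta^*\|^2\\&-15\omega Q(z^+)-\tfrac\lambda2\|\delta\|^2+\tfrac\mu2\|u-\beta^*\|^2.\end{aligned}$$

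The sparsity levels ensure $6\rho_0s^*/\tilde s\le\omega$ and $3\lambda s^*/\bar s\le\omega$. By (A.2) and convexity of $Q$,

$$\tfrac\mu2\|u-\beta^*\|^2-D_F(\beta^*,u)\le\omega[Q(z)+Q(w)].$$

Also $\|\delta\|_{\mathcal A}^2\le2s^*[Q(z)+Q(z^+)]$, so

$$\tfrac\lambda2\big[K(\delta)-\|\delta\|^2\big]\le\omega[Q(z)+Q(z^+)].$$

The bracket in (A.7) is therefore at most

$$\big(\tfrac\lambda2+\tfrac\mu8\big)\|z-\beta^*\|^2+2\omega Q(z)-R(z^+)+\omega Q(w)-10\omega Q(z^+).\tag{A.8}$$

**Step 3: contraction.** The quantity $Q(x)^{1/2}$ is a seminorm of $x-\beta^*$. Young's inequality and $\theta\le1/4$ give

$$Q(x^+)\le(1+\tfrac\theta2)(1-\theta)^2Q(w)+(1+\tfrac2\theta)\theta^2Q(z^+)\le(1-\tfrac{5\theta}4)Q(w)+\tfrac{5\theta}2Q(z^+).$$

Adding $4\omega$ times this inequality to (A.7) cancels the last two terms of (A.8).

Our choice of $\theta$ satisfies $18\kappa\theta^2+\frac32\theta\le n$, which is equivalent to

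$$\tfrac\theta n\big(\tfrac\lambda2+\tfrac{3\mu}8\big)\le\tfrac\mu4.\tag{A.9}$$

So the first two terms of (A.8) sum to at most $(1-\theta/n)R(z)$, and

$$\mathbb E\big[P(x^+)+\theta R(z^+)\big]\le(1-\theta)P(w)+\theta(1-\theta/n)R(z).$$

The new snapshot is $x^+$ with probability $1/n$ and is $w$ otherwise. Hence $\Psi=P(w)+\frac\theta nR(z)$ satisfies $\mathbb E\Psi^+\le(1-\theta/n)\Psi$.

Decomposing $\beta^*$ by blocks gives $Q(0)\le2\|\beta^*\|^2$. With (A.9), the initial value of $\Psi$ is at most $F(0)-F^*+\mu\|\beta^*\|^2$. Since $R\ge0$, the final snapshot satisfies

$$\mathbb EP(w)\le\epsilon_T.\tag{A.10}$$

**Step 4: the output.** Condition on the final $w$. Let $c$, $x$ and $A$ come from line 3 of Algorithm 1. Put

$$B=\|w-c\|_{\mathcal A},\qquad H=A+B,\qquad\chi=\rho_+/q'=\omega/(15s^*).$$

By (A.1), $B\le\|w-\beta^*\|_{\mathcal A}+\sqrt{8s^*}\|w-\beta^*\|$, so $B^2\le9s^*Q(w)$. With $z'=w-M^+\nabla F(w)/\rho_+$,

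$$\nabla F(w)^\top(x-w)=\rho_+\langle z'-x,w-x\rangle-\rho_+\|x-w\|^2.$$

Now apply (A.3), then (A.5) with $x'=w$, then Lemma A.1:

$$\mathbb E[F(\hat\beta)\mid w]\le F(w)+5\chi B^2+\Big(-\frac\chi2+\frac{3\rho_+}{2\bar s}+\frac{6\rho_0}s\Big)H^2.$$

Here $5\chi B^2\le3\omega Q(w)$. The two positive terms in parentheses sum to at most $7.5\cdot10^{-7}\mu/s^*\le\chi/4$. Therefore

$$\mathbb E[F(\hat\beta)\mid w]-F^*\le P(w)-\omega Q(w)-\tfrac\chi4H^2.\tag{A.11}$$

Together with (A.10), this proves (5.1).

The support count in the proof of Lemma A.1 gives $\|\hat\beta\|_0\le s^*+2s/3+8r\le s$. Initialization costs $n$ gradients. Each iteration costs two, plus $n$ with probability $1/n$. ∎

### A.3 PROOF OF COROLLARY 5.8

Let $\Gamma=\|\nabla F(\beta^*)\|_*$. Given $w$, the mean of $\hat\beta$ equals $x$ modulo $\ker M$. By (A.1) and (A.5),

$$-\nabla F(\beta^*)^\top(x-\beta^*)\le\Gamma\big(H+\|w-\beta^*\|_{\mathcal A}\big)\le\frac\chi4H^2+\omega Q(w)+\Gamma^2\Big(\frac1\chi+\frac{s^*}{4\omega}\Big).$$

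The last term is at most $2\cdot10^5s^*\Gamma^2/\mu$. Add this inequality to (A.11) and use (A.10). The lower bound is Assumption 5.3, since $\|\hat\beta-\beta^*\|_0\le\tilde s$. ∎

## B PROOFS FOR THE STATISTICAL EXAMPLES

**Proof of Corollary 5.11.** We have

$$\frac{\alpha_l}{2N}\|Xv\|_2^2\le D_F(\beta+v,\beta)\le\frac{\alpha_u}{2N}\|Xv\|_2^2.$$

This gives $\rho_-$ by Assumption 5.10. It gives $\rho_0$ because $\|Xa\|_2^2/N=\|a\|_M^2$ for atoms. Since $D_{f_i}\le nD_F$ and $\|Xv\|_2^2/N\le k\|v\|_M^2$, the value $\rho_+=nk\alpha_u$ is valid at every level.

Next, $\nabla F(\beta^*)=-X^\top\xi/N$. If $P_J$ projects onto the span of the columns in $J$, then

$$\|\nabla F(\beta^*)\|_*^2=\max_J\frac{\|P_J\xi\|_2^2}{N|J|}.$$

For $|J|=h$, a $\frac12$-net of the unit sphere of this span gives

$$\mathbb P(\|P_J\xi\|_2>2\delta)\le2\cdot5^he^{-\delta^2/(2\sigma^2)}.$$

Take $\delta^2=2\sigma^2h\log(20d^2)$. There are at most $d^h$ sets of size $h$, so the total failure probability is at most $\sum_{h\ge1}2(4d)^{-h}\le1/d$. Outside this event, $\|\nabla F(\beta^*)\|_*^2\le8\sigma^2\log(20d^2)/N$. Now apply Corollary 5.8. ∎

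**Proof of Corollary 5.14.** The singular values of an $N'\times m$ standard Gaussian matrix with $m\le N'$ lie within $\sqrt m+t$ of $\sqrt{N'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $N'=N/n$ and $t=\sqrt{N'}/10$, and note that $m\le N'/100$.

Apply a union bound over batches and supports. With the stated probability, every batch matrix $X'$ satisfies

$$0.64\,v^\top\Sigma v\le\|X'v\|_2^2/N'\le1.44\,v^\top\Sigma v\qquad\text{for all }\|v\|_0\le m.$$

By averaging, so does $X$ with $N$ in place of $N'$. Applying this to each block of $v$ gives $0.64\,v^\top Dv\le\|v\|_M^2\le1.44\,v^\top Dv$. Both claims follow from $\phi_0D\preceq\Sigma\preceq\phi_1D$. ∎
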